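# THE COST OF DISCRETIZING THE PRIOR IN BAYESIAN STOCHASTIC GRADIENT DESCENT: AN EXAMPLE WITH SHARP EXPONENT 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence analysis of Bayesian stochastic gradient descent with decision-dependent data assumes a discrete parameter space containing the true parameter. We ask what happens when that space is a grid of mesh $1/N$ that only approximates the true parameter. Our example has a scalar decision, a quadratic cost, Gaussian data with unknown intercept and slope, and step sizes of order $t^{-\gamma}$. The best grid point has regret $O(N^{-2})$. Nevertheless, for a uniformly drawn true parameter and every $\gamma\in(0,1]$, the long-run average regret is at least $N^{-4/3}/\log N$ with probability tending to one. For $\gamma<1/2$ its exact order in probability is $N^{-4/3}$. For $\gamma<1/2$ and an optimal decision with irrationality exponent $\mu>2$, the best exponent valid along all grids is $2\mu/(2\mu-1)$, for almost every intercept. Finally, for large prime $N$ and a fixed positive fraction of true parameters, the iterates converge with positive probability to a point at distance at least $1/8$ from the optimum.

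**Key words.** Bayesian estimation, stochastic gradient descent, endogenous uncertainty, misspecification, Diophantine approximation

**AMS subject classifications.** 90C15, 62L20

## 1. Introduction

In many stochastic optimization problems, the distribution of the randomness must be estimated while decisions are being made, and it depends on those decisions. Liu, Lin, and Zhou [12] proposed Bayesian stochastic gradient descent (Bayesian-SGD) for this setting. The method alternates a posterior update with a stochastic gradient step on the posterior average of the objective.

Their analysis of the decision-dependent case requires a discrete parameter space containing the true parameter, and their experiments use grids that contain it. When they introduce a finite parameter space for the decision-independent case, they point out that it can approximate a continuous one as closely as desired. A grid will almost never contain the true parameter, however. It is therefore natural to ask whether the convergence theory extends to this situation, with an error in the decision comparable to the mesh.

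We show that with decision-dependent data it does not. As the iterates settle, the data concentrate near one decision. The posterior then favors grid points that fit well at that decision, even when their gradients are poor.

The following heuristic predicts the size of the effect. Suppose the decisions lie within distance $s$ of the optimum. An error $s$ in the slope of the mean response then matters as much as an error $s^2$ in its level. The parameters with errors this small fill an area of order $s^3$. Such a region typically meets a grid of mesh $1/N$ only if $s\gtrsim N^{-2/3}$, which suggests a regret of $N^{-4/3}$. A proof must also deal with the fact that the iterates need not converge, and that the posterior can average grid points whose errors cancel.

Our problem is related to incomplete learning in correctly specified models [7, 8, 9]. In particular, Kaji, Kandori, and Yamamoto [8] show that smooth decision rules with a Gaussian prior generically fail to learn, and their advertising example has the same objective as ours. In that literature, learning fails because the decisions vary too little. Our lower bound persists even when the algorithm has already estimated the optimum to a better accuracy (Remark 3.11).

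The closest work concerns misspecified Bayesian learning. Berk [1] treats exogenous data. With endogenous data, beliefs can cycle [13], and the long-run outcomes are studied through Berk–Nash equilibria and their stability [3, 4, 6]. Frick, Iijima, and Ishii [5] show that arbitrarily small misspecification can have large effects in environments where learning is slow. Thompson sampling over finitely many incorrect models is analyzed in [2, 14]. For misspecified linear bandits, specially designed algorithms have long-run average regret at most proportional to the approximation error [11]. To our knowledge, none of these works determines how the long-run loss of a Bayesian method depends on the mesh of its prior.

We make three contributions, all for one example.

- First, we prove the lower bound $N^{-4/3}/\log N$ for typical true parameters and all step-size exponents $\gamma\in(0,1]$. This covers the step sizes used in the experiments of [12].
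- Second, for $\gamma<1/2$ we prove matching upper and lower bounds. The typical order is exactly $N^{-4/3}$. The best exponent valid for every interior parameter is $1$, and the intermediate exponents arise from rational approximations of the optimal decision.
- Third, we show that no almost-sure error bound that is uniform in the true parameter can tend to zero with the mesh.

Section 2 presents the example and the algorithm. Section 3 analyzes the regret, and section 4 concludes. The proofs of the auxiliary results are in the appendices.

## 2. Bayesian SGD on a discretized parameter space

Let
$$
\mathcal X=[0,3],\qquad h(x,\xi)=\tfrac12x^2-\xi,\qquad f(\cdot\,;x,\theta)=\mathcal N(\alpha+\beta x,1),\qquad \theta=(\alpha,\beta).
$$
The true parameter $\theta^c=(\alpha^c,\beta^c)$ lies in $Q=[0,1]\times[1,2]$. The objective
$$H(x,\theta^c)=\mathbb E_{f(\cdot;x,\theta^c)}[h(x,\xi)]=\tfrac12x^2-\alpha^c-\beta^cx$$
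is minimized at the interior point $x=\beta^c$. The prior $\pi_0$ is uniform on
$$
\Theta_N=\{(i/N,j/N):\ i,j\in\mathbb Z,\ 0\le i<N,\ N\le j<2N\},\qquad N\ge2 .
$$

We run [12, Algorithm 2.2] from a fixed $x_1\in\mathcal X$, with one observation and one gradient step per stage. Stage $t$ consists of the following steps.

- Observe $y_t=\alpha^c+\beta^cx_t+e_t$, where the $e_t$ are i.i.d. standard normal.
- Set $\pi_t(\theta)\propto\pi_{t-1}(\theta)f(y_t;x_t,\theta)$ and $\hat f_t(\cdot\,;x)=\sum_\theta\pi_t(\theta)f(\cdot\,;x,\theta)$.
- Draw $\xi_t\sim\hat f_t(\cdot\,;x_t)$ and set
$$
x_{t+1}=\operatorname{Proj}_{\mathcal X}\{x_t-a_tG_t\},\qquad G_t=x_t+h(x_t,\xi_t)\frac{\partial_x\hat f_t(\xi_t;x_t)}{\hat f_t(\xi_t;x_t)}.
$$

**Assumption 2.1.** The step size is $a_t=a(t+t_0)^{-\gamma}$, where $a>0$, $t_0\ge0$, $0<\gamma\le1$, and $a_1\le1$.

This assumption is in force throughout. The example satisfies the smoothness, compactness, and step-size conditions of the decision-dependent theorem in [12]. It also satisfies the linear independence condition there, because the grid points give distinct Gaussian means at every irrational $x$. We drop only the requirement that the prior put mass on $\theta^c$.

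Let $\mathcal F_t=\sigma(y_1,\xi_1,\dots,\xi_{t-1},y_t)$, and let $b_t\in[1,2]$ be the mean of $\beta$ under $\pi_t$. Then $\mathbb E[G_t\mid\mathcal F_t]=x_t-b_t$. With the martingale differences $\zeta_t=x_t-b_t-G_t$, the update becomes
$$
x_{t+1}=\operatorname{Proj}_{\mathcal X}\{(1-a_t)x_t+a_tb_t+a_t\zeta_t\}.\tag{2.1}
$$

Put $z_t=x_t-\beta^c$ and $\hat v_t=b_t-\beta^c$, and define
$$
\bar z_t=\frac1t\sum_{i\le t}z_i,\qquad J_t=ts_t^2=\sum_{i\le t}(z_i-\bar z_t)^2,\qquad m_t^2=\frac1t\sum_{i\le t}z_i^2=\bar z_t^2+s_t^2,
$$
with $s_t,m_t\ge0$. The nondecreasing sequence $J_t$ is the usual measure of information about the slope (cf. [9]). The average of $H(x_i,\theta^c)-\min_xH(x,\theta^c)$ over $i\le t$ equals $m_t^2/2$. We study the long-run average regrets
$$
\underline{\mathrm{Reg}}_N=\liminf_{t\to\infty}m_t^2/2,\qquad \overline{\mathrm{Reg}}_N=\limsup_{t\to\infty}m_t^2/2 .
$$

## 3. Regret analysis

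Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the step sizes and may change from line to line.

We identify a grid point $(\alpha,\beta)$ with its *residual*, which is its error in the mean at the decision $\beta^c+z$:
$$
w(z)=u+vz,\qquad v=\beta-\beta^c,\qquad u=\alpha-\alpha^c+v\beta^c .
$$
Its accumulated misfit is
$$
\|w\|_t^2:=\sum_{i\le t}w(z_i)^2=t\,w(\bar z_t)^2+v^2J_t.\tag{3.1}
$$
Let $\Lambda=100\log N$. Call a grid point $w$ *plausible* at stage $t$ if
$$\|w\|_t^2\le2\min_{w'\in\Theta_N}\|w'\|_t^2+\Lambda .$$
The next two lemmas control the data noise and the gradient noise.

**Lemma 3.1.** *With probability at least $1-1/N$, for every $t$, the number $\hat v_t$ is within $N^{-3}$ of the convex hull of the slopes $v$ of the plausible points.*

**Lemma 3.2.** *With probability tending to one as $N\to\infty$, uniformly in $\theta^c\in Q$, the following hold for all $t\ge\log N$.*

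*(a) $\min_{3t/4\le i<t}\hat v_i\le C(m_t+t^{-1/3})$.*

*(b) If $\gamma<1/2$, then for all $0\le k<t$,*
$$
\Big|\sum_{i=k+1}^t(z_i-\hat v_i)\Big|\le ta_t,\qquad \sum_{i=k+1}^t(z_i^2-\hat v_i^2)\le Cta_t .
$$

*(c) If $\gamma<1/2$, then $J_t\ge c(ta_t)^2/(S_t+ta_t)$, where $S_t=\sum_{i\le t}\hat v_i^2$.*

The proofs are in Appendices A and B. We write $\mathcal E_N$ for the event on which the conclusions of both lemmas hold.

### 3.1. Lower bound for all step-size exponents

We first describe a configuration of grid points that keeps the algorithm away from the optimum.

**Definition 3.3.** The grid has an *$(r,V)$-shield* at $\theta^c$ if the following hold.

- (S1) Two grid points with $|v|\le2V$ have residuals that vanish at points $\rho_-\in[-r,-r/2]$ and $\rho_+\in[r/2,r]$, respectively.
- (S2) Every grid point with $|v|\le9V$ and $|u|\le18rV$ has $v\ge V$.

Consider the semicircle with diameter $[\rho_-,\rho_+]$ in the $(\bar z,s)$ half-plane. Near it, all plausible slope errors are positive, so posterior averaging cannot cancel them. This prevents $(\bar z_t,s_t)$ from approaching the origin.

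**Proposition 3.4.** *There is a constant $\eta>0$ with the following property. Suppose the grid has an $(r,V)$-shield with $r\le\eta V$ and $2N^{-3}\le V\le1$. On $\mathcal E_N$, if $J_\tau\ge\Lambda/V^2$ and $m_\tau>r$ at some stage $\tau$, then $m_t\ge r/11$ for all $t\ge\tau$.*

The proof is in Appendix C. Shields come from rational approximations of $\beta^c$. For a reduced fraction $p/q\ne\beta^c$, let
$$
\delta=|p-q\beta^c|,\qquad \phi=\text{the fractional part of }-\operatorname{sgn}(p-q\beta^c)\,N(q\alpha^c+p\beta^c).
$$

**Lemma 3.5.** *Let $V=1/(20N\delta)$. Suppose that $\phi\in[0.07,0.08]$, that $100\delta^2\le r\le\delta/(100q)$, and that $\operatorname{dist}(\theta^c,\partial Q)>6V$. Then the grid has an $(r,V)$-shield.*

**Lemma 3.6.** *Let $\theta^c$ be uniform on $Q$. For every $\varepsilon>0$ there is $K$ such that the following holds for all $N$ and all $B\ge2$. With probability at least $1-\varepsilon$, some reduced fraction satisfies*
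$$
q\delta\le10^{-4},\qquad \frac1{KB}\le\delta\le\frac1B,\qquad \phi\in[0.07,0.08].
$$

Both lemmas are proved in Appendix D. We can now prove the lower bound.

**Theorem 3.7.** *Let $\theta^c$ be uniform on $Q$. For every $\gamma\in(0,1]$,*
$$
\lim_{N\to\infty}\mathbb P\Big(\underline{\mathrm{Reg}}_N\ge\frac{N^{-4/3}}{\log N}\Big)=1 .
$$

*Proof.* Fix $\varepsilon>0$. Apply Lemmas 3.5 and 3.6 with $B=N^{1/3}(\log N)^{1/5}$ and $r=100\delta^2$. With probability at least $1-\varepsilon-o(1)$, there is an $(r,V)$-shield with
$$
r_*/K^2\le r\le r_*:=100/B^2,\qquad V_*:=B/(20N)\le V\le KV_* .
$$
Since $r_*/V_*=2000(\log N)^{-3/5}$, this shield meets the conditions of Proposition 3.4 for large $N$.

Let $J_*=\Lambda/V_*^2$ and $\tau=\inf\{t:J_t\ge J_*\}$. This stopping time is a function of the decisions alone. Write $\bar x_t$ for the average decision. We have
$$J_t-J_{t-1}=\frac{t-1}t(x_t-\bar x_{t-1})^2\le9,\qquad \bar x_t-\bar x_{t-1}=\frac{x_t-\bar x_{t-1}}t .$$
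If $\tau=\infty$, the Cauchy–Schwarz inequality shows that $\bar x_t$ converges (cf. [8, Lemma 3]). In that case we denote the limit by $\bar x_\tau$.

We claim that
$$
\mathbb P(|\bar x_\tau-\beta^c|<2r_*)\le Cr_*\sqrt{J_*+19}=O\big((\log N)^{-1/10}\big).\tag{3.2}
$$
The algorithm is defined for every $\theta^c\in\mathbb R^2$, and the uniform density on $Q$ is at most a constant times the standard normal density. It therefore suffices to prove (3.2) when $\theta^c\sim\mathcal N(0,I_2)$.

Given the observed past, the law of $\xi_t$ does not involve $\theta^c$. Hence, conditionally on $\mathcal F_t$, the vector $\theta^c$ is Gaussian with precision matrix $I_2+\sum_{i\le t}(1,x_i)^\top(1,x_i)$. The conditional precision of $\beta^c$ is
$$
1+\min_x\Big\{x^2+\sum_{i\le t}(x_i-x)^2\Big\}\le10+J_t .
$$
Bounding the Gaussian density gives (3.2) with $\tau\wedge n$ in place of $\tau$. Fatou's lemma then gives (3.2).

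Now suppose that $\mathcal E_N$ holds, that the shield exists, and that $|\bar x_\tau-\beta^c|\ge2r_*$. If $\tau=\infty$, then $\liminf m_t\ge2r_*$. If $\tau<\infty$, then $m_\tau>r$ and Proposition 3.4 applies. In both cases
$$\underline{\mathrm{Reg}}_N\ge r^2/242\ge cK^{-4}N^{-4/3}(\log N)^{-4/5}.$$
This exceeds the stated bound for large $N$, and $\varepsilon$ was arbitrary. ∎

### 3.2. Exact orders for slowly decreasing step sizes

When $\gamma<1/2$, the gradient noise spreads the decisions enough to give matching upper bounds.

**Proposition 3.8.** *Let $\gamma<1/2$. There are constants $M,c_1>0$ such that the following holds on $\mathcal E_N$ for all large $N$. Suppose that a reduced fraction $p/q$ and a number $R$ satisfy*
$$
|q\beta^c-p|\le\frac1q,\qquad 4M\max\Big\{\frac qN,\frac1{\sqrt{qN}}\Big\}\le R\le N^{-1/3},\qquad \operatorname{dist}(\theta^c,\partial Q)>R .
$$
*Then:*

*(i) $\limsup_tm_t\le5R$;*

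*(ii) at some stage $\tau$, both $m_\tau\ge c_1R$ and $J_\tau\ge N^{c_1}/R^2$;*

*(iii) $J_t\ge c_1ta_t$ whenever $t\ge N$ and $a_t\ge R^2$.*

The proof is in Appendix E. Part (ii) replaces (3.2) and removes the logarithm from the lower bound.

**Theorem 3.9.** *Let $\gamma<1/2$, and let $\theta^c$ be uniform on $Q$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$
\liminf_{N\to\infty}\mathbb P\Big(C_\varepsilon^{-1}N^{-4/3}\le\underline{\mathrm{Reg}}_N\le\overline{\mathrm{Reg}}_N\le C_\varepsilon N^{-4/3}\Big)\ge1-\varepsilon .
$$

*Proof.* We may assume $\varepsilon<1$. By Dirichlet's theorem, some reduced fraction has $q\le N^{1/3}$ and $|q\beta^c-p|\le N^{-1/3}$. A union bound shows that the probability of such a fraction with $q\le\varepsilon N^{1/3}$ is at most $2\varepsilon$. Thus, with probability at least $1-2\varepsilon-o(1)$, Proposition 3.8 applies with $R=K'N^{-2/3}$, for any fixed $K'\ge4M/\sqrt\varepsilon$. Part (i) gives the upper bound.

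For the lower bound, apply Lemmas 3.5 and 3.6 with $B=(2000N/\eta)^{1/3}$ and $r=100\delta^2$. With probability at least $1-\varepsilon-o(1)$, we obtain a shield with $r/V=2000N\delta^3\le\eta$. Both $r$ and $V$ are of order $N^{-2/3}$, with constants depending on $\varepsilon$.

Choose $K'$ so large that $c_1R>100/B^2\ge r$. For large $N$, the stage $\tau$ in Proposition 3.8(ii) then has $m_\tau>r$ and $J_\tau\ge\Lambda/V^2$. Proposition 3.4 gives the lower bound. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

We next fix the true parameter. The *irrationality exponent* $\mu$ of an irrational number $\beta^c$ is the supremum of those $\mu'$ for which $|\beta^c-p/q|<q^{-\mu'}$ has infinitely many solutions.

**Theorem 3.10.** *Let $\gamma<1/2$, and let $\theta^c$ lie in the interior of $Q$.*

*(i) $\mathbb P(\overline{\mathrm{Reg}}_N\le C/N)\to1$.*

*(ii) Suppose $\beta^c$ is irrational with exponent $\mu\in(2,\infty]$. Put $\chi=2\mu/(2\mu-1)$, with $\chi=1$ if $\mu=\infty$. For every $\varepsilon>0$,*
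$$
\lim_{N\to\infty}\mathbb P(\overline{\mathrm{Reg}}_N\le N^{-\chi+\varepsilon})=1 .
$$
*For almost every $\alpha^c$ and every $\varepsilon>0$,*
$$
\limsup_{N\to\infty}\mathbb P(\underline{\mathrm{Reg}}_N\ge N^{-\chi-\varepsilon})=1 .
$$

*In particular, the exponent in (i) cannot be improved.*

*Proof.* For (i), use Proposition 3.8 with $q=1$ and $R=4M/\sqrt N$. This also gives the upper bound in (ii) when $\mu=\infty$.

Suppose $\mu<\mu'<\infty$, and let the constants in this paragraph depend on $\beta^c$ and $\mu'$. Every fraction satisfies $|q\beta^c-p|\ge cq^{1-\mu'}$. Put $B=N^{(\mu'-1)/(2\mu'-1)}$. Dirichlet's theorem gives a reduced fraction with $q\le B$ and $|q\beta^c-p|\le1/B$, and therefore $q\ge cN^{1/(2\mu'-1)}$. Proposition 3.8 applies with $R=CN^{-\mu'/(2\mu'-1)}$. Taking $\mu'$ close to $\mu$ proves the upper bound.

For the lower bound, choose reduced fractions with $q_n\to\infty$ and $\delta_n=q_n^{1-\mu_n}$, where $\mu_n\to\mu$. Then $q_n\delta_n\to0$. Put $N_n=\lfloor5\eta q_n/\delta_n^2\rfloor$, and pass to a subsequence along which $N_nq_n$ at least doubles at each step. By (D.1), applied to each tail of this sequence, almost every $\alpha^c$ has $\phi_n\in[0.07,0.08]$ for infinitely many $n$.

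Take such an $n$, sufficiently large, and drop the index. Lemma 3.5 gives a shield with $r=\delta/(100q)$ and $r/V=N\delta^2/(5q)\le\eta$. Moreover,
$$r\asymp V\asymp(qN)^{-1/2},\qquad q/N\asymp\delta^2\le\delta/q .$$
Hence Proposition 3.8 applies with $R=K'(qN)^{-1/2}$, where the constant $K'$ is large enough that $c_1R>r$. Its part (ii) and Proposition 3.4 give $\underline{\mathrm{Reg}}_N\ge c/(qN)$ on $\mathcal E_N$. The result follows because $\log q/\log N\to1/(2\mu-1)$. ∎

**Remark 3.11.** The lower bound is not caused by a shortage of data. Let $\gamma<1/2$, let $\theta^c$ be interior, and take $t=N^2$. The nearest grid point has $\|w\|_t^2\le16$. Proposition 3.8(iii), with $q=1$ and $R=4M/\sqrt N$, gives $J_t\ge cN^{2-2\gamma}$. By Lemma 3.1, with probability tending to one,
$$
(b_{N^2}-\beta^c)^2\le CN^{2\gamma-2}\log N .
$$
For $\gamma<1/3$, this is polynomially smaller than $N^{-4/3}$. For typical parameters, committing to $b_{N^2}$ is then better than running the algorithm forever.

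### 3.3. Convergence to a distant decision

The upper bounds above hold with high probability. They have no almost-sure counterpart.

**Theorem 3.12.** *There is an absolute constant $c>0$ such that the following holds for every $\gamma\in(0,1]$ and every sufficiently large prime $N$. For all $\theta^c$ in a subset of $Q$ of area at least $c$, the iterates converge with positive probability to a point at distance at least $1/8$ from $\beta^c$.*

*Proof.* We construct a distant strict Berk–Nash equilibrium, and then show that it is stable and reachable.

*Construction.* For each integer $j$ with $5/4\le j/N\le11/8$, let
$$
E_j=\{\theta^c\in Q:\ \operatorname{dist}(N\alpha^c+j\beta^c-j^2/N,\ \mathbb Z)<1/(2N)\}.
$$
Nonsingular integer matrices preserve the uniform measure on the torus. Hence $|E_j|=1/N$, and $|E_j\cap E_{j'}|=1/N^2$ for $j\ne j'$. Let $Q'=[3/4,1]\times[1,9/8]$. Periodicity in $\alpha^c$ gives $|E_j\cap Q'|\ge c/N$.

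The function $Z=\sum_j\mathbf 1_{E_j}$ therefore satisfies $\int_{Q'}Z\ge c$ and $\int_QZ^2\le C$. By the Cauchy–Schwarz inequality, $Q'\cap\bigcup_jE_j$ has area at least $c$.

Fix $\theta^c\in Q'\cap E_j$ and put $\beta=j/N$, so that $\beta-\beta^c\ge1/8$. There is $\alpha\in\mathbb Z/N$ with
$$|\alpha+\beta^2-\alpha^c-\beta^c\beta|<\frac1{2N^2}.$$
Since $(\beta-\beta^c)\beta\in[5/32,33/64]$, the point $\theta=(\alpha,\beta)$ belongs to $\Theta_N$. Since $N$ is prime and does not divide $j$, the means of the grid points at $x=\beta$ are distinct multiples of $N^{-2}$. Thus $\theta$ is the unique best fit at $x=\beta$.

Let $w$ be its residual. By continuity, there are $g>0$ and $\varepsilon\in(0,1/2)$ such that every other residual $w'$ satisfies $w'^2-w^2\ge g$ at all decisions within $\varepsilon$ of $\beta$.

*Stability.* As in [5, 6], we use a small power of the posterior odds. Let $\lambda=g/32$, and choose $A$ so that $N^2e^{-\lambda A}\le1/4$ and $N^2e^{-A}\le\varepsilon/4$. Suppose that
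$$
|x_T-\beta|<\varepsilon/2,\qquad \pi_T(\theta')<e^{-2A}\pi_T(\theta)\quad\text{for all }\theta'\ne\theta.\tag{3.3}
$$
Each log odds has increments $e_t(w'-w)-(w'^2-w^2)/2$, evaluated at $z_t$, and $|w'-w|\le4$. Therefore
$$\big[e^{g(t-T)/4}\pi_t(\theta')/\pi_t(\theta)\big]^\lambda$$
is a supermartingale as long as the decisions stay within $\varepsilon$ of $\beta$. By the maximal inequality, with conditional probability at least $3/4$ we have $|b_t-\beta|\le\frac\varepsilon4e^{-g(t-T)/4}$ throughout that period.

For large $T$, (B.2) shows that, with conditional probability at least $3/4$, the filtered noise $\omega_t$ started at stage $T$ stays within $\varepsilon/2$ of zero and tends to zero. While the projection is inactive, $x_t-\omega_t$ is a convex combination of $x_T,b_T,\dots,b_{t-1}$. On both events, induction shows that the decisions never leave the $\varepsilon$-neighborhood of $\beta$. Hence $b_t\to\beta$, and $x_t\to\beta$ because $\sum a_t=\infty$.

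*Reachability.* Feed the algorithm the values $y_t=\alpha+\beta x_t$. The gradient $G_t$ is continuous in $\xi_t$, takes its mean value, and tends to $-\infty$ as $\xi_t\to\infty$. At each stage we can therefore choose $\xi_t$ to make $\zeta_t=0$, or to make $x_{t+1}=3$.

These choices let us visit both $3$ and $[0,5/2]$ as often as we wish. The odds of each $\theta'\neq\theta$ against $\theta$ never increase, and each pair of visits reduces them by at least a fixed factor. Once all the odds are below $e^{-2A}$, keep $\zeta_t=0$. Then (3.3) holds for all large $T$.

The pair $(x_T,\pi_T)$ depends continuously on finitely many inputs, whose joint density is positive. So (3.3) has positive probability for all large $T$. ∎

## 4. Conclusions

With decision-dependent data, Bayesian-SGD need not inherit the accuracy of its grid. In our example, with $\gamma<1/2$ and a typical true parameter, long-run regret $\varepsilon$ requires of order $\varepsilon^{-3/2}$ grid points, although a grid with of order $\varepsilon^{-1}$ points already contains an adequate parameter. The results concern this algorithm with a uniform prior on a square grid. We have not determined the exact order for $\gamma\ge1/2$, where we prove only the lower bound. Other finite parameter sets and higher-dimensional decisions also remain open.

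## Appendix A. Proof of Lemma 3.1

The posterior weight of $w$ is proportional to $\exp(\sum_{i\le t}e_iw(z_i)-\|w\|_t^2/2)$. The processes $\exp(\pm\frac14\sum_{i\le t}e_iw(z_i)-\|w\|_t^2/32)$ are positive martingales with mean one. By the maximal inequality and a union bound, with probability at least $1-1/N$ none of them ever reaches $2N^3$. On this event,
$$
\Big|\sum_{i\le t}e_iw(z_i)\Big|\le\tfrac18\|w\|_t^2+16\log N\qquad\text{for all }t\text{ and }w .
$$
If $w$ is not plausible and $w'$ minimizes the misfit, the log odds of $w$ against $w'$ are at most
$$-\tfrac38\|w\|_t^2+\tfrac58\|w'\|_t^2+32\log N\le-5\log N .$$
The points that are not plausible thus have total mass at most $N^{-3}$. All slopes lie in an interval of length one, which proves the lemma. ∎

## Appendix B. Proof of Lemma 3.2

*The gradient noise.* The ratio $\partial_x\hat f_t/\hat f_t$ is a convex combination of the numbers $\beta(\xi-\alpha-\beta x)$, where $\beta\in[1,2]$ and $\alpha+\beta x\in[0,7]$. Hence $|G_t|\le C(1+\xi_t^2)$. If $\xi_t\ge9$, then $G_t\le-6$ and $\zeta_t\ge4$. It follows that, for every $n$,
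$$
\mathbb E[\zeta_t^2\mid\mathcal F_t]\ge c,\qquad \mathbb E[|\zeta_t|^n\mid\mathcal F_t]\le C_n.\tag{B.1}
$$

Define the filtered noise started at stage $T$ by $\omega_T=0$ and $\omega_{t+1}=(1-a_t)\omega_t+a_t\zeta_t$. The weights $a_i\prod_{i<k<t}(1-a_k)$ of the $\zeta_i$ in $\omega_t$ sum to at most one. Each is at most $Ct^{-c}$: use the factor $a_i$ if $i\ge\sqrt t$, and use $a_k\ge c/k$ in the product otherwise.

Burkholder's inequality now bounds the conditional $L^n$ norm of $\omega_t$ by $C_nt^{-2\kappa_0}$, where $\kappa_0>0$ does not depend on $n$. Markov's inequality with large $n$ gives
$$
\mathbb P\big(|\omega_t|\le t^{-\kappa_0}\text{ for all }t\ge T\mid\mathcal F_T\big)\ge1-C/T.\tag{B.2}
$$

Let $\sigma_i^2=\mathbb E[(\hat v_i-z_i+\zeta_i)^2\mid\mathcal F_i]\in[c,C]$. Let $d_i$ be any of the four martingale differences
$$
\zeta_i,\qquad z_i\zeta_i,\qquad \zeta_i^2-\mathbb E[\zeta_i^2\mid\mathcal F_i],\qquad a_i\big[(\hat v_i-z_i+\zeta_i)^2-\sigma_i^2\big].
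$$
Fix $\lambda\in(1/2,2/3)$, with $\lambda<1-\gamma$ if $\gamma<1/2$. By (B.1) and the Burkholder and Doob inequalities, $\mathbb E\max_{k\le t}|\sum_{i\le k}d_i|^n\le C_nt^{n/2}$. Thus, with probability tending to one uniformly in $\theta^c$,
$$
\Big|\sum_{i=k+1}^ld_i\Big|\le t^\lambda\qquad\text{for all }0\le k<l\le t\text{ and }t\ge\log N.\tag{B.3}
$$

*Part (a).* Write $z_{i+1}-z_i=a_i(\hat v_i-z_i+\zeta_i+\psi_i)$, where $a_i\psi_i$ is the projection term. Since $(1-a_i)x_i+a_ib_i\in\mathcal X$, we have $|\psi_i|\le|\zeta_i|$. Moreover, $\psi_i\ne0$ implies $|z_{i+1}|\ge1$. By (B.3) and the Cauchy–Schwarz inequality,
$$\sum_{i<t}|\psi_i|\le\sum_{i<t}|\zeta_i||z_{i+1}|\le Ctm_t .$$
Choose $k\in[3t/4,4t/5]$ and $l\in[9t/10,t]$ with $|z_k|,|z_l|\le Cm_t$. Sum the recursion, and bound the $\zeta_i$ terms by (B.3) and summation by parts. This gives
$$
\sum_{i=k}^{l-1}a_i\hat v_i\le Cm_t+Ca_t(tm_t+t^\lambda).
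$$
Since $\sum_{i=k}^{l-1}a_i\ge ta_t/10\ge c$, part (a) follows.

*Parts (b) and (c).* Let $\gamma<1/2$, and apply (B.2) with $T=\lceil\sqrt{\log N}\rceil$. For large $N$ we then have $|\omega_t|\le1/2$. The point $x_{t+1}-\omega_{t+1}$ is the projection of $(1-a_t)(x_t-\omega_t)+a_tb_t$ onto an interval containing $[1/2,5/2]$. Hence $\operatorname{dist}(x_t-\omega_t,[1,2])$ contracts by the factor $1-a_t$ at each step. Since $\sum_{T\le i<2T}a_i\to\infty$, the projection is inactive from stage $2T$ on.

For $i\ge2T$ and any $z\in[-2,2]$,
$$
\frac{z_{i+1}-z_i}{a_i}=\hat v_i-z_i+\zeta_i,
$$
$$
\frac{(z_{i+1}-z)^2-(z_i-z)^2}{a_i}=2(z_i-z)(\hat v_i-z_i+\zeta_i)+a_i(\hat v_i-z_i+\zeta_i)^2 .
$$
By summation by parts, the left sides sum to $O(1/a_t)$ over any interval of stages ending at $t$. Using (B.3), we obtain, uniformly in $k$ and $z$,
$$
\sum_{i=k+1}^t(z_i-\hat v_i)=o(ta_t),\qquad 2\sum_{i=k+1}^t(z_i-z)(z_i-\hat v_i)=\sum_{i=k+1}^ta_i\sigma_i^2+o(ta_t).
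$$
Here the stages before $2T$ contribute $O(\sqrt t)$, and $\sqrt t+1/a_t+t^\lambda=o(ta_t)$.

Note that $\sum_{i\le t}a_i\sigma_i^2\asymp ta_t$. Taking $z=0$ and using $z_i^2-\hat v_i^2\le2z_i(z_i-\hat v_i)$ proves (b). Taking $k=0$ and $z=\bar z_t$, and then using (b), gives
$$c(ta_t)^2\le J_t\sum_{i\le t}(z_i-\hat v_i)^2\le CJ_t(S_t+ta_t),$$
which is (c). ∎

## Appendix C. Proof of Proposition 3.4

Let $W=\rho_+-\rho_-\le2r$ and $\ell(z)=(z-\rho_-)(z-\rho_+)$. Define
$$
L_t=\sum_{i\le t}\ell(z_i)=t\big(\ell(\bar z_t)+s_t^2\big).
$$
If $L_t<0$, then
$$
\bar z_t\in(\rho_-,\rho_+),\qquad s_t<W/2,\qquad m_t^2<(\rho_-+\rho_+)\bar z_t-\rho_-\rho_+\le r^2.\tag{C.1}
$$
In particular $L_\tau\ge0$. Also, $\tau\ge J_\tau/9\ge\log N$, and $s_t>0$ for $t\ge\tau$.

*Step 1: if $t\ge\tau$ and $-Wts_t\le L_t<0$, then $\hat v_t\ge V/2$.*

Let $d$ be the distance from $\bar z_t$ to the nearer of $\rho_-$ and $\rho_+$. Then
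$$dW/2\le-\ell(\bar z_t)\le s_t^2+Ws_t\le3Ws_t/2,$$
so $d\le3s_t$. By (3.1), one of the points in (S1) has misfit at most $40V^2J_t$. Since $\Lambda\le V^2J_t$, every plausible point has misfit at most $81V^2J_t$.

Such a point has $|v|\le9V$ and $|w(\bar z_t)|\le9Vs_t\le9rV$, and hence $|u|\le18rV$. By (S2), it has $v\ge V$. Lemma 3.1 completes the step.

*Step 2: $L_t\ge-Wts_t$ for all $t\ge\tau$.*

Suppose that $t$ is the first violation. Let $k\in[\tau,t)$ be the last stage with $L_k\ge0$, and put $\nu=(t-k)/t$. By convexity and (C.1), $\ell(z)\ge\ell(\bar z_t)-W|z-\bar z_t|$. The Cauchy–Schwarz inequality gives
$$
L_t\ge\sum_{i=k+1}^t\ell(z_i)\ge\nu(L_t-ts_t^2)-Wts_t\sqrt\nu .
$$
Since $s_t<W/2$ and $L_t<-Wts_t$, this implies $1-\nu<\nu/2+\sqrt\nu$. Thus $\nu>1/4$.

Step 1 therefore applies at every stage in $[3t/4,t)$. Lemma 3.2(a) and (C.1) give $V/2\le C(r+t^{-1/3})$. On the other hand, $tr^2\ge J_t\ge V^{-2}$, so $t^{-1/3}\le(rV)^{2/3}\le\eta^{2/3}V$. We obtain $1/2\le C(\eta+\eta^{2/3})$, which is false for small $\eta$.

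*Step 3: conclusion.* We have $|\rho_-+\rho_+|\le r/2$ and $\rho_-\rho_+\le-r^2/4$. Step 2 gives
$$-2rm_t\le L_t/t\le m_t^2+rm_t/2-r^2/4 .$$
This forces $m_t\ge r/11$. ∎

## Appendix D. Proofs of Lemmas 3.5 and 3.6

*Proof of Lemma 3.5.* Put $\Delta=p-q\beta^c$. Every point of $\mathbb Z^2/N$ satisfies $qu+\Delta v=q(\alpha-\alpha^c)+p(\beta-\beta^c)$. Therefore
$$
v+qu/\Delta\in20V(\mathbb Z+\phi).
$$
If $|u|\le18rV$, then $|qu/\Delta|\le0.18V$. If also $|v|\le9V$, the displayed quantity must equal $20V\phi$. Hence $v\in[1.22V,1.78V]$, which proves (S2).

Since $p$ and $q$ are coprime, the line $v+qu/\Delta=20V\phi$ contains points of $\mathbb Z^2/N$. Their $u$-coordinates form a two-sided progression with spacing $\delta/N=20\delta^2V\le0.2rV$. So each of the intervals $\pm[0.9rV,1.2rV]$ contains one of them.

The two corresponding points have $v\in[1.22V,1.78V]$, and their zeros $-u/v$ lie in the intervals required by (S1). Each of their coordinates is within $6V$ of that of $\theta^c$, so both points belong to $\Theta_N$. ∎

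*Proof of Lemma 3.6.* We begin with a second-moment bound. Let $n_1<\dots<n_k$ be positive integers with $n_{i+2}\ge2n_i$. Let $F_i$ be the event that $n_i\alpha^c$ modulo one lies in a prescribed arc of length $0.01$.

As a subset of the circle, $F_i$ consists of $n_i$ arcs, and $F_j$ has period $1/n_j$. Hence $|\mathbb P(F_i\cap F_j)-10^{-4}|\le n_i/n_j$ for $i<j$. The number of events that occur has mean $k/100$ and variance $O(k)$. Chebyshev's inequality gives
$$
\mathbb P(\text{none of }F_1,\dots,F_k\text{ occurs})\le C/k.\tag{D.1}
$$

Let $p_n/q_n$ be the continued fraction convergents of $\beta^c$, let $A_n$ be its partial quotients, and put $\delta_n=|p_n-q_n\beta^c|$. We use the following facts from [10, Chapters I and III], the last of which holds for uniform $\beta^c$:
$$
q_{n+1}=A_{n+1}q_n+q_{n-1},\qquad \frac1{2q_{n+1}}<\delta_n<\frac1{q_{n+1}},
$$
$$
\frac1{3l^2}\le\mathbb P(A_{n+1}=l\mid A_1,\dots,A_n)\le\frac2{l^2}.
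$$

Let $n_0$ be the first index with $q_{n_0}\ge B$. It is a stopping time for the partial quotients. If $q_{n_0}>K_1B$, then some $q<B$ has $\operatorname{dist}(q\beta^c,\mathbb Z)<1/(K_1B)$. This has probability at most $2/K_1$, and we take $K_1=8/\varepsilon$.

Choose $k$ so that the bound in (D.1) is at most $\varepsilon/4$. Then choose $j$, and after it $K_2$, so that each of the following has probability at least $1-\varepsilon/4$:

- At least $k$ of $A_{n_0+1},\dots,A_{n_0+j}$ are at least $10^4$.
- All of $A_{n_0+1},\dots,A_{n_0+j}$ are at most $K_2$.

When these events hold and $q_{n_0}\le K_1B$, there are $k$ convergents with $q_n\delta_n\le10^{-4}$ and $1/(KB)\le\delta_n\le1/B$, where $K=2K_1(K_2+1)^j$. Finally, condition on $\beta^c$ and apply (D.1) to the corresponding integers $Nq_n$. ∎

## Appendix E. Proof of Proposition 3.8

We will choose $\kappa\in(0,1)$ small and then $M\ge12$ large. In Step 2, the constants $c$ and $C$ do not depend on these choices. Put $v_0=R/M$.

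*Step 1: two grid points with $|v|\le v_0$ have zeros $\rho_+\in[R,2R]$ and $\rho_-\in[-2R,-R]$.*

The interval $[3v_0/4,v_0]$ contains $q$ consecutive grid values of $v$. The points of $\mathbb Z^2/N$ with these slopes have $u$-coordinates $u_0+(i+j\beta^c)/N$, where $u_0$ is fixed, $i\in\mathbb Z$, and $0\le j<q$.

Since $|j\beta^c-jp/q|\le1/q$ and $p,q$ are coprime, these values meet every closed interval of length $3/(qN)$. This length is at most $Rv_0/2$, so they meet both intervals $\pm[Rv_0,3Rv_0/2]$. The resulting points have the required zeros. They lie within $R$ of $\theta^c$, and hence in $\Theta_N$.

*Step 2: the initial phase.*

Let $T=\lceil\sqrt N\rceil$ and $U_t=T+ta_t$. Let $\tau$ be the last stage with $a_\tau\ge\kappa R^2$. We show by induction that
$$
S_t\le2T+ta_t\qquad\text{for all }t\le\tau.\tag{E.1}
$$
This holds for $t\le T$ because $|\hat v_i|\le1$.

Suppose it holds before stage $t$, where $T<t\le\tau$. For $T<i\le t$ we have $S_i+ia_i\le3U_i$. Lemma 3.2(b) and (c) give
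$$im_i^2\le CU_i,\qquad J_i\ge c(ia_i)^2/U_i .$$
Either point from Step 1 has misfit at most $v_0^2\,i(m_i+2R)^2\le Cv_0^2U_i/\kappa$. By Lemma 3.1 and (3.1),
$$
\hat v_i^2\le C\,\frac{v_0^2U_i^2/\kappa+\Lambda U_i}{(ia_i)^2}.
$$
Since $\sum_{i>T}(ia_i)^{-2}\le CT^{2\gamma-1}$, summation yields
$$
S_t-S_T\le\frac{Cv_0^2t}\kappa+C\Big(\frac{v_0^2T^2}\kappa+\Lambda U_t\Big)T^{2\gamma-1}\le\frac{Cta_t}{(M\kappa)^2}+o(1)\,U_t .
$$
Here we used $R^2\le a_t/\kappa$, $v_0^2T\le1$, and $\Lambda T^{2\gamma-1}\to0$. If $M\kappa$ and $N$ are large, the right side is at most $U_t$. This proves (E.1).

For $N\le t\le\tau$ we have $T\le ta_t$, so $S_t\le3ta_t$. Lemma 3.2 then gives
$$
ca_t\le s_t^2\le m_t^2\le Ca_t.\tag{E.2}
$$
This proves (iii). Since $\kappa R^2\le a_\tau\le2\kappa R^2$, we can choose $\kappa$ so that $Ca_\tau\le R^2$.

With $\kappa$ and $M$ fixed, $\tau\asymp R^{-2/\gamma}$ exceeds $N$ for large $N$. So (E.2) applies at $\tau$, and gives $m_\tau\le R$ and $m_\tau\gtrsim R$. It also gives
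$$J_\tau R^2\gtrsim R^{4-2/\gamma}\ge N^{(2/\gamma-4)/3},$$
which proves (ii).

*Step 3: the average decision stays confined.*

By (ii), $J_t\ge\Lambda/v_0^2$ for all $t\ge\tau$. If $|\bar z_t-\rho|\le4s_t$ for some $\rho\in\{\rho_-,\rho_+\}$, then a grid point has misfit at most $17v_0^2J_t$. Every plausible point then has $v^2\le35v_0^2$. Thus, for $t\ge\tau$,
$$
|\bar z_t-\rho|\le4s_t\quad\Longrightarrow\quad|\hat v_t|\le6v_0\le R/2.\tag{E.3}
$$

We claim that $\bar z_t\le\rho_++s_t$ for all $t\ge\tau$. Suppose that $t$ is the first violation. Since $\bar z_\tau\le R\le\rho_+$, there is a last stage $k\in[\tau,t)$ with $\bar z_k\le\rho_+$. With $\nu=(t-k)/t$,
$$
ts_t<t(\bar z_t-\rho_+)\le\sum_{i=k+1}^t(z_i-\rho_+)\le\nu t(\bar z_t-\rho_+)+ts_t\sqrt\nu .
$$
Hence $1-\nu<\sqrt\nu$, and so $\nu>1/3$.

The implication (E.3) applies for $k<i<t$. Lemma 3.2(b) gives
$$
\nu tR<\sum_{i=k+1}^tz_i\le\nu tR/2+1+ta_t .
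$$
Since $1\le ta_t\le2R^2t$, this is impossible for large $N$. The claim follows, and the same argument applies to $\rho_-$. Therefore $|\bar z_t|\le2R+s_t$ for all $t\ge\tau$.

*Step 4: conclusion.*

If $t\ge\tau$ and $m_t>5R$, then Step 3 gives $s_t>3R/2$. Hence $|\bar z_t-\rho_+|\le4R+s_t\le4s_t$, and (E.3) gives $|\hat v_t|\le R$.

For any $t\ge\tau$, let $k\in[\tau,t]$ be the last stage with $m_k\le5R$. By Lemma 3.2(b),
$$
tm_t^2\le25R^2k+R^2(t-k)+Cta_t .
$$
Dividing by $t$ and letting $t\to\infty$ proves (i). ∎
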